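# A Dimension-Free Bound on the Lyapunov Spectrum of Noisy Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much stability additive noise gives to a continuous-time recurrent neural network (RNN) with arbitrary weights. Our main result holds for general stochastic differential equations with additive noise: the sum of the positive Lyapunov exponents is at most the time-averaged squared drift divided by the noise variance. The bound involves neither the dimension nor any derivative of the drift. Its constant is optimal within a factor of two, and we find the exact constant for incompressible planar drifts. For a tanh network with $d$ neurons, leak $\gamma$ and noise level $\sigma$, the $k$th exponent is at most $d/(k\sigma^2)-\gamma/2$, whatever the weights and the input. In particular, every such network is globally exponentially stable once $\sigma^2>2d/\gamma$. We construct tanh networks showing that both statements have the optimal order.

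## 1 Introduction

Injecting noise into the hidden states of a continuous-time RNN turns it into a stochastic differential equation (SDE). Lim, Erichson, Hodgkinson and Mahoney [1] used this description to argue that noise favors stable dynamics and robust classifiers. Their Theorem 3 bounds the rate at which two trajectories driven by the same noise separate.

Additive noise cancels from the difference of two such trajectories. Their bound then reduces to the deterministic one, $\lambda_{\max}(A^{\rm sym})+L_a\|W\|_2$, which ignores the noise and diverges with the recurrent weights $W$. This leaves a basic question open. How unstable can training make a network when the noise is fixed and the weights are unconstrained?

We show that the noise imposes a ceiling. For $\mathrm dh_t=g(t,h_t)\,\mathrm dt+\sigma\,\mathrm dB_t$ in any dimension,

$$
\sum_{i:\,\lambda_i>0}\lambda_i\ \le\ \frac1{\sigma^2}\,\limsup_{T\to\infty}\frac1T\int_0^T\|g(t,h_t)\|^2\,\mathrm dt\qquad\text{almost surely.}\tag{1}
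$$

The left side is defined through the derivative of $g$, while the right side uses only the values of $g$ along the trajectory. In an RNN these values are the activations, which stay bounded however large the weights become.

**Contributions.** For continuous-time models with additive noise:

- we bound every partial sum of Lyapunov exponents by the mean squared drift, with constants independent of the dimension (see Theorem 1), and give explicit finite-horizon versions (see Theorem 2);
- we deduce bounds on the number of unstable directions, on input sensitivity, and on the noise needed for global stability, all independent of $W$ (see Theorem 3);
- we show that the constant in (1) cannot be lowered below $1/2$, and that $1/2$ is exact for incompressible planar drifts (see Theorem 4);
- we construct tanh networks that attain the order of the bound for the $k$th exponent (see Theorem 5).

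All proofs are in the Supplementary Material (**SM**).

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $J$, the singular values are $s_1(J)\ge s_2(J)\ge\cdots$, the symmetric part is $J^{\rm sym}$, and the $k$th exterior power is $\wedge^kJ$. Thus $\|\wedge^kJ\|=s_1(J)\cdots s_k(J)$. The Jacobian of $g$ in the state variable is $\nabla g$, with entries $(\nabla g)^{ij}=\partial_jg^i$.

## 2 Related Work

**Stability and Chaos in RNNs.** Deterministic stability criteria restrict the weights [2, 3]. The stochastic criterion in [1] follows the theory of stabilization by multiplicative noise [4]. Suppression of chaos by additive noise has been studied with mean-field theory and simulations for randomly drawn weights [5, 6, 7]. Flandoli, Gess and Scheutzow [8] prove synchronization at large noise for drifts that are strictly monotone outside a ball, with a threshold that depends on the drift.

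**Lyapunov Exponents and Regularization by Noise.** Bedrossian, Blumenthal and Punshon-Smith [9] express the top exponent through a Fisher information. Their identity carries the dimension as a factor, and they use it to obtain lower bounds. Moments of the Jacobian of a stochastic flow can be bounded without derivatives of the drift [10, 11, 12, 13]. Those bounds use supremum, Lebesgue or form norms of the drift, and their constants depend on the dimension. Gaussian $L^2$ estimates give uniqueness for bounded drifts in infinite dimensions [14].

The closest inequality in form is Childress's dynamo bound [15]. It controls the growth of a noise-averaged tangent field by the supremum of the squared velocity over the diffusivity. In dynamo theory the supremum cannot be replaced by the mean square [16]. We know of no earlier dimension-free bound on the Lyapunov spectrum by the mean squared drift.

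**Sources of the Method.** Energy estimates for closed systems of moments appear in [11]. We apply such an estimate to differential forms, using Cartan's formula and the Witten Laplacian [17]. Forms were used to represent Lyapunov exponents in [18]. Lemma 2 is a version of the Hatano–Sasa identity [19], and our examples adapt Pierrehumbert's random shears [20].

## 3 Noisy Recurrent Neural Networks

We study the equation

$$
\mathrm dh_t=\big(Ah_t+g(t,h_t)\big)\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad h_t\in\mathbb R^d,\tag{2}
$$

where $\sigma>0$ and $B$ is a standard $d$-dimensional Brownian motion. The network of [1] with additive noise is the case

$$
g(t,h)=a(Wh+Ux_t+b),\tag{3}
$$

where $x$ is a locally bounded Borel input and the activation $a$ acts coordinatewise.

**Assumption A.** The function $g$ is Borel, and is $C^1$ in $h$. Both $g$ and $\nabla g$ are locally bounded on $[0,\infty)\times\mathbb R^d$. From every initial time and state, the solution of (2) almost surely does not explode.

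Fix $\gamma\in\mathbb R$ and $\Gamma\ge0$ such that

$$
-\Gamma I\preceq A^{\rm sym}\preceq-\gamma I,\qquad\text{and set}\qquad\gamma_\theta=\gamma-\theta\Gamma/2\quad\text{for }\theta\in(0,1].
$$

The state-to-state Jacobian $J_{s,t}$ solves $\partial_tJ_{s,t}=(A+\nabla g(t,h_t))J_{s,t}$ with $J_{s,s}=I$. We write $J_t=J_{0,t}$.

**Definition 1 (Growth rates and drift power).** With limits taken along the integers,

$$
\Lambda_k=\limsup_{j\to\infty}\frac{\log\|\wedge^kJ_j\|}{j},\qquad
\lambda_k=\limsup_{j\to\infty}\frac{\log s_k(J_j)}{j},\qquad
\mathcal P=\limsup_{j\to\infty}\frac1j\int_0^j\|g(t,h_t)\|^2\,\mathrm dt.
$$

These definitions need no stationarity, and $\lambda_k\le\Lambda_k/k$ always holds. When the multiplicative ergodic theorem applies, the $\lambda_k$ are the usual Lyapunov exponents and $\Lambda_k=\lambda_1+\dots+\lambda_k$. Inequality (1) is meant in that setting.

## 4 Drift Power and the Lyapunov Spectrum

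Our main result is the following.

**Theorem 1 (Dimension-free bound on the Lyapunov spectrum).** *Under Assumption A, for every initial state, almost surely,*

$$
\Lambda_k\le\frac{\mathcal P}{\theta\sigma^2}-k\gamma_\theta\qquad\text{for all }1\le k\le d\text{ and }\theta\in(0,1].
$$

*In particular, if $A^{\rm sym}=-\gamma I$ with $\gamma\ge0$, then*

$$
\Lambda_k\le\frac{\mathcal P}{\sigma^2}-\frac{\gamma k}2.\tag{4}
$$

Taking $A=0$ and maximizing over $k$ gives (1). The quantity $\frac1{2\sigma^2}\mathbb E\int_0^T\|g\|^2\,\mathrm dt$ is the relative entropy of the path law with respect to the drift-free one. So in a stationary ergodic system, the total rate of expansion is at most twice the relative entropy rate. For smooth autonomous drifts on a torus, Ruelle's inequality for random dynamical systems [21] then bounds the Kolmogorov–Sinai entropy of the stochastic flow by $\mathcal P/\sigma^2$.

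Theorem 1 follows from an estimate that holds at every horizon.

**Theorem 2 (Finite-horizon bounds).** *Under Assumption A, let $1\le k\le d$, $\theta\in(0,1]$ and $T>0$.*

*(a) If $h_0\sim\mathcal N(h_*,\tau\sigma^2I)$ is independent of $B$, with $\tau>0$, then*

$$
\mathbb E\Big[\|\wedge^kJ_T\|_F\,\exp\Big(-\frac1{\theta\sigma^2}\int_0^T\|g(t,h_t)\|^2\,\mathrm dt\Big)\Big]\le\binom dk^{1/2}\Big(1+\frac T\tau\Big)^{\theta k/4}e^{-k\gamma_\theta T}.
$$

*(b) If $\|g\|\le G$ everywhere, then for every deterministic $h_0$,*

$$
\mathbb E\|\wedge^kJ_T\|_F\le\binom dk^{1/2}\exp\Big[\Big(\frac{G^2}{\theta\sigma^2}-k\gamma_\theta\Big)T+\frac{2G\sqrt{kT}}\sigma\Big].
$$

The prefactor $\binom dk^{1/2}$ is the value of the left side at $T=0$.

The proof studies the second moment of $\wedge^kJ$, which solves a linear parabolic system. Cartan's formula moves the derivative off the drift and onto this moment, where the diffusion absorbs it. The remaining cost is a multiple of $\|g\|^2$, and the exponential weight in (a) cancels it. No factor of $d$ or $k$ arises, because exterior and interior multiplication by $g$ together contribute exactly $\|g\|^2$.

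## 5 Implications for Stability and Robustness

We now specialize to networks with bounded activations, such as tanh.

**Theorem 3 (Stabilization for arbitrary weights).** *Consider (2)–(3) with $a\in C^1$, $|a|\le1$ and $|a'|\le L_a$. Suppose that $\gamma>0$, and set*

$$
\chi=\frac\Gamma\gamma,\qquad\kappa=\frac\gamma2-\frac{\chi d}{\sigma^2},\qquad\Psi(t)=\sqrt d\,\exp\Big(-\kappa t+\frac{2\sqrt{dt}}\sigma\Big).
$$

*The following hold for all $W$, $U$, $b$ and all inputs.*

*(i) Almost surely, $\Lambda_k\le\chi\mathcal P/\sigma^2-\gamma k/2$ and $\mathcal P\le d$. Hence*

$$
\lambda_k\le\frac{\chi d}{k\sigma^2}-\frac\gamma2.
$$

*(ii) Two solutions driven by the same noise, with initial states $h_0,h_0'$ and inputs $x,x'$, satisfy*

$$
\mathbb E\|h_T-h_T'\|\le\Psi(T)\|h_0-h_0'\|+L_a\|U\|\int_0^T\Psi(T-s)\|x_s-x_s'\|\,\mathrm ds.
$$

*(iii) If $\sigma^2>2\chi d/\gamma$ and $x=x'$, then $\limsup_{t\to\infty}t^{-1}\log\|h_t-h_t'\|\le-\kappa<0$ almost surely.*

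Part (iii) is almost sure global exponential stability in the sense of [1], with no condition on $W$. For $A=-\gamma I$, or an antisymmetric matrix minus $\gamma I$, we have $\chi=1$.

Part (i) also applies at noise levels that do not grow with the width. The fraction of nonnegative exponents is at most $2\chi/(\gamma\sigma^2)$, and the total expansion rate per neuron is at most $\chi/\sigma^2$. Moreover, $\mathcal P$ is the mean squared activation. A penalty on activations therefore controls the whole Lyapunov spectrum of a noisy network.

## 6 Sharpness

We first examine the constant in (1).

**Theorem 4 (Exact constant for incompressible planar drifts).** *Let $d=2$ and $A=0$. Let $g$ be $2\pi\mathbb Z^2$-periodic, divergence-free, smooth in $h$ and piecewise smooth in $t$. Let $h_0$ be uniform on the torus and $v$ be uniform on the unit circle, independent of each other and of $B$. Then*

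$$
\mathbb E\log\|J_Tv\|\le\frac1{2\sigma^2}\,\mathbb E\int_0^T\|g(t,h_t)\|^2\,\mathrm dt.
$$

*The constant $1/2$ is optimal: for every $\eta\in(0,1/2)$ there is such a drift with*

$$
\liminf_{j\to\infty}j^{-1}\log\|J_jv\|\ge(1/2-\eta)\,\mathcal P/\sigma^2>0\qquad\text{almost surely.}
$$

The best constant in (1) thus lies between $1/2$ and $1$. Next, the dependence on $d$, $k$ and $\sigma$ in Theorem 3 is attained by standard networks.

**Theorem 5 (Matching tanh networks).** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge0$, $\sigma>0$, $1\le k\le cd$ and $k\gamma\sigma^2\le cd$. Then there are $W,U,b$ and a bounded, piecewise continuous input such that the network (2)–(3), with $A=-\gamma I$, $a=\tanh$ and $h_0=0$, satisfies*

$$
\liminf_{j\to\infty}\frac{\log s_k(J_j)}j\ge\frac{cd}{k\sigma^2}\qquad\text{almost surely.}
$$

In this range, the largest possible $k$th exponent has order $d/(k\sigma^2)$. For $\gamma>0$ and $d\ge1/c$, the noise variance needed to make the top exponent of every network negative has order $d/\gamma$.

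**Remark 1.** Continuous time is essential. For the Euler–Maruyama scheme with a fixed step and fixed noise, drifts bounded by one can have arbitrarily large Lyapunov exponents (see Section E of **SM**). A discretized network inherits the ceiling only when its step is small enough to resolve the drift.

## 7 Conclusion

Additive noise limits the total instability of a continuous-time network in terms of its activations, whatever its weights. The limit has the right order in the width, the noise level and the index of the exponent.

Our results concern the network with its noise switched on. They do not cover the deterministic network that [1] uses at inference, and removing the noise can change a trained network's behavior [22]. They also do not cover multiplicative noise. We leave open whether the constant in (1) is $1/2$ in every dimension.

## References

[1] S. H. Lim, N. B. Erichson, L. Hodgkinson, M. W. Mahoney. Noisy recurrent neural networks. NeurIPS, 2021. arXiv:2102.04877.

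[2] N. B. Erichson, O. Azencot, A. Queiruga, L. Hodgkinson, M. W. Mahoney. Lipschitz recurrent neural networks. ICLR, 2021.

[3] A. Davydov, A. V. Proskurnikov, F. Bullo. Non-Euclidean contraction analysis of continuous-time neural networks. arXiv:2110.08298.

[4] X. Mao. *Stochastic Differential Equations and Applications*. Second edition, 2007.

[5] L. Molgedey, J. Schuchhardt, H. G. Schuster. Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.* 69, 1992.

[6] J. Schuecker, S. Goedeke, M. Helias. Optimal sequence memory in driven random networks. *Phys. Rev. X* 8, 2018.

[7] R. Engelken, F. Wolf, L. F. Abbott. Lyapunov spectra of chaotic recurrent neural networks. *Phys. Rev. Research* 5, 2023.

[8] F. Flandoli, B. Gess, M. Scheutzow. Synchronization by noise. *Probab. Theory Related Fields* 168, 2017.

[9] J. Bedrossian, A. Blumenthal, S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.* 227, 2022.

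[10] S.-E. A. Mohammed, T. K. Nilssen, F. N. Proske. Sobolev differentiable stochastic flows for SDEs with singular coefficients. *Ann. Probab.* 43, 2015.

[11] L. Beck, F. Flandoli, M. Gubinelli, M. Maurelli. Stochastic ODEs and stochastic linear PDEs with critical drift: regularity, duality and uniqueness. *Electron. J. Probab.* 24, 2019.

[12] M. Röckner, G. Zhao. SDEs with critical time dependent drifts: strong solutions. arXiv:2103.05803.

[13] D. Kinzebulatov, K. R. Madou. Strong solutions of SDEs with singular (form-bounded) drift via Röckner–Zhao approach. arXiv:2306.04825.

[14] G. Da Prato, F. Flandoli, E. Priola, M. Röckner. Strong uniqueness for stochastic evolution equations in Hilbert spaces perturbed by a bounded measurable drift. *Ann. Probab.* 41, 2013.

[15] S. Childress. *Théorie magnétohydrodynamique de l'effet dynamo*. Lecture notes, Paris, 1969.

[16] M. R. E. Proctor. Energy requirement for a working dynamo. *Geophys. Astrophys. Fluid Dyn.* 109, 2015.

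[17] E. Witten. Supersymmetry and Morse theory. *J. Differential Geom.* 17, 1982.

[18] S. Tănase-Nicola, J. Kurchan. Statistical-mechanical formulation of Lyapunov exponents. *J. Phys. A* 36, 2003.

[19] T. Hatano, S. Sasa. Steady-state thermodynamics of Langevin systems. *Phys. Rev. Lett.* 86, 2001.

[20] R. T. Pierrehumbert. Tracer microstructure in the large-eddy dominated regime. *Chaos Solitons Fractals* 4, 1994.

[21] J. Bahnmüller, T. Bogenschütz. A Margulis–Ruelle inequality for random dynamical systems. *Arch. Math.* 64, 1995.

[22] N. Eckstein, M. Srinivasan. Paradoxical noise preference in RNNs. arXiv:2601.04539.

[23] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

---

# Supplementary Material (SM)

## A Notation and Background

Give the exterior algebra of $\mathbb R^d$ its standard inner product. Let $\varepsilon_i$ be exterior multiplication by the $i$th basis vector, and let $\iota_i$ be its adjoint. Then

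$$
\varepsilon_i\iota_j+\iota_j\varepsilon_i=\delta_{ij}.
$$

For $u\in\mathbb R^d$, put $\varepsilon_u=\sum_iu^i\varepsilon_i$ and $\iota_u=\sum_iu^i\iota_i$. The relation above gives

$$
\|\varepsilon_u\omega\|^2+\|\iota_u\omega\|^2=\|u\|^2\|\omega\|^2.\tag{5}
$$

For a $d\times d$ matrix $K$, let $K^{[k]}$ be the restriction of $\sum_{i,j}K^{ij}\varepsilon_i\iota_j$ to $\wedge^k\mathbb R^d$. We use three standard facts:

- if $\dot J=KJ$, then $\frac{\mathrm d}{\mathrm dt}\wedge^kJ=K^{[k]}\wedge^kJ$;
- $(K^{[k]})^T=(K^T)^{[k]}$;
- $\langle\omega,K^{[k]}\omega\rangle\le k\lambda_{\max}(K^{\rm sym})\|\omega\|^2$.

**Organizational Details.** Section B proves Theorem 2, and Section C deduces Theorems 1 and 3. Section D proves the inequality in Theorem 4. Section E proves its optimality and Remark 1. Section F proves Theorem 5.

## B The Energy Estimate: Proof of Theorem 2

### B.1 Reductions and the Gaussian reference measure

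Replacing $h$ by $h/\sigma$ leaves $J$ unchanged and divides the drift $g$ by $\sigma$. We may therefore take $\sigma=1$.

We may also assume that $g$ is smooth and compactly supported. Indeed, mollifying and cutting off gives such functions $g_n$, locally uniformly bounded in $C^1$, with

$$
\int_0^T\|g_n(t,\cdot)-g(t,\cdot)\|^2_{C^1(\{\|h\|\le R\})}\,\mathrm dt\to0\qquad\text{for every }R.
$$

This procedure preserves a bound $\|g\|\le G$. Almost every solution path is bounded on $[0,T]$. Gronwall's inequality and dominated convergence then give almost sure convergence of the paths, of $J_T$, and of $\int_0^T\|g\|^2\,\mathrm dt$. Both assertions pass to the limit by Fatou's lemma.

Let $h_0\sim\mu_0=\mathcal N(h_*,\tau I)$. Let $\mu_t=\mathcal N(m_t,\Sigma_t)$ be the law at time $t$ of the *linear* equation, obtained by setting $g=0$. Since $e^{sA}e^{sA^T}\succeq e^{-2\Gamma s}I$,

$$
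\Sigma_t=\tau e^{tA}e^{tA^T}+\int_0^te^{sA}e^{sA^T}\,\mathrm ds\succeq\Big(\int_0^{t+\tau}e^{-2\Gamma s}\,\mathrm ds\Big)I.
$$

Using $y/(1-e^{-y})\le1+y$ for $y>0$, we find that $Q_t=\Sigma_t^{-1}$ satisfies

$$
\|Q_t\|\le2\Gamma+\frac1{t+\tau}.\tag{6}
$$

Define

$$
L_0=\tfrac12\Delta+Ah\cdot\nabla,\qquad\operatorname{div}_tg=\operatorname{div}g-g\cdot Q_t(h-m_t).
$$

For smooth $u$ with polynomially bounded derivatives,

$$
\frac{\mathrm d}{\mathrm dt}\int u\,\mathrm d\mu_t=\int(\partial_t+L_0)u\,\mathrm d\mu_t,\qquad
\int g\cdot\nabla u\,\mathrm d\mu_t=-\int u\operatorname{div}_tg\,\mathrm d\mu_t.\tag{7}
$$

We write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(\mu_t)$. For matrix-valued functions these use the Frobenius inner product.

### B.2 Two lemmas

The first lemma removes the derivative of the drift.

**Lemma 1.** *Let $F:\mathbb R^d\to\wedge^k\mathbb R^d$ be bounded and smooth, with bounded derivatives. Then*

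$$
\big\langle F,\ g\cdot\nabla F+(\nabla g^T)^{[k]}F\big\rangle_t\le\big(\|\nabla F\|_t^2+k\|Q_t\|\,\|F\|_t^2\big)^{1/2}\,\big\|\,\|g\|F\,\big\|_t .
$$

*Proof.* The adjoint of $\partial_j$ in $L^2(\mu_t)$ is $\partial_j^*=-\partial_j+[Q_t(h-m_t)]^j$. Hence $\partial_i\partial_j^*-\partial_j^*\partial_i=Q_t^{ij}$.

Let $\mathsf D=\sum_i\varepsilon_i\partial_i$, whose adjoint is $\mathsf D^*=\sum_j\iota_j\partial_j^*$. The anticommutation relation gives, on $k$-forms,

$$
\mathsf D\iota_g+\iota_g\mathsf D=g\cdot\nabla+(\nabla g^T)^{[k]},\qquad
\mathsf D\mathsf D^*+\mathsf D^*\mathsf D=\sum_j\partial_j^*\partial_j+Q_t^{[k]}.
$$

By the first identity, the left side of the lemma equals

$$
\langle\mathsf D^*F,\iota_gF\rangle_t+\langle\mathsf DF,\varepsilon_gF\rangle_t.
$$

By Cauchy–Schwarz and (5), this is at most

$$
\big(\|\mathsf D^*F\|_t^2+\|\mathsf DF\|_t^2\big)^{1/2}\,\big\|\,\|g\|F\,\big\|_t.
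$$

By the second identity,

$$
\|\mathsf D^*F\|_t^2+\|\mathsf DF\|_t^2=\|\nabla F\|_t^2+\langle F,Q_t^{[k]}F\rangle_t\le\|\nabla F\|_t^2+k\|Q_t\|\,\|F\|_t^2.\qquad\square
$$

The second lemma controls an auxiliary weight along the solution of the *nonlinear* equation (2). Set

$$
Z_{t,T}=\exp\int_t^T(\operatorname{div}_sg)(s,h_s)\,\mathrm ds,
$$

and let $\mathbb E_{t,h}$ denote expectation given $h_t=h$.

**Lemma 2.** *If $h_0\sim\mu_0$, then $\mathbb EZ_{0,T}=1$.*

*Proof.* The function $u(t,h)=\mathbb E_{t,h}Z_{t,T}$ solves the Feynman–Kac equation

$$
(\partial_t+L_0)u+g\cdot\nabla u+(\operatorname{div}_tg)u=0,\qquad u(T,\cdot)=1.
$$

By (7), the integral $\int u(t,\cdot)\,\mathrm d\mu_t$ is constant in $t$. $\square$

### B.3 Proof of Theorem 2

Let $q(t,h)$ be either $2\|g(t,h)\|^2/\theta$ or $0$. Define the symmetric matrix

$$
M(t,h)=\mathbb E_{t,h}\Big[Z_{t,T}^{-1/2}\,e^{-\int_t^Tq(s,h_s)\,\mathrm ds}\,(\wedge^kJ_{t,T})^T(\wedge^kJ_{t,T})\Big].
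$$

The noise is additive and $g$ is smooth with compact support. So the expression under the expectation, and each of its derivatives in $h$, has a deterministic bound. Thus $M$ is bounded with bounded spatial derivatives, and it solves the backward equation

$$
(\partial_t+L_0)M+g\cdot\nabla M+\mathbf K^TM+M\mathbf K-\big(\tfrac12\operatorname{div}_tg+q\big)M=0,\qquad M(T,\cdot)=I,\tag{8}
$$

where $\mathbf K=(A+\nabla g)^{[k]}$. Put

$$
\Phi(t)=\|M\|_t^2,\qquad N(t)=\|\nabla M\|_t^2,\qquad\beta(t)=\big\|\,\|g\|M\,\big\|_t.
$$

The first identity in (7) gives $\Phi'=2\langle M,(\partial_t+L_0)M\rangle_t+N$. The second identity in (7), and the symmetry of $M$, give

$$
-\tfrac12\langle M,(\operatorname{div}_tg)M\rangle_t=\langle M,g\cdot\nabla M\rangle_t,\qquad
\langle M,M\mathbf K\rangle_t=\langle M,\mathbf K^TM\rangle_t.
$$

Substituting (8), we obtain

$$
-\tfrac12\Phi'=-\tfrac12N+2\langle M,(A^T)^{[k]}M\rangle_t+2\big\langle M,\ g\cdot\nabla M+(\nabla g^T)^{[k]}M\big\rangle_t-\langle M,qM\rangle_t.
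$$

Apply Lemma 1 to each column of $M$ and sum, using Cauchy–Schwarz. This yields the key inequality

$$
-\tfrac12\Phi'\le-\tfrac12N-2\gamma k\Phi+2\big(N+k\|Q_t\|\Phi\big)^{1/2}\beta-\langle M,qM\rangle_t.\tag{9}
$$

*Case (a).* Take $q=2\|g\|^2/\theta$, so that $\langle M,qM\rangle_t=2\beta^2/\theta$. Use

$$
2X^{1/2}\beta\le\frac\theta2X+\frac2\theta\beta^2,\tag{10}
$$

together with $\theta\le1$ and (6). Then (9) gives $-\frac12\Phi'\le r\Phi$, where

$$
r(t)=-2k\gamma_\theta+\frac{\theta k}{2(t+\tau)}.
$$

*Case (b).* Take $q=0$. We have $\beta\le G\Phi^{1/2}$, and (6) gives

$$
\big(N+k\|Q_t\|\Phi\big)^{1/2}\le(N+2\Gamma k\Phi)^{1/2}+(k\Phi/t)^{1/2}.
$$

Apply (10) to the first term. Then (9) gives $-\frac12\Phi'\le r\Phi$, where now

$$
r(t)=-2k\gamma_\theta+\frac{2G^2}\theta+2G\sqrt{k/t}.
$$

*Conclusion in both cases.* Since $\Phi(T)=\binom dk$, we have $\Phi(0)^{1/2}\le\binom dk^{1/2}\exp\int_0^Tr$. Since $\operatorname{tr}M\le\binom dk^{1/2}\|M\|_F$,

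$$
\mathbb E\Big[Z_{0,T}^{-1/2}e^{-\int_0^Tq}\,\|\wedge^kJ_T\|_F^2\Big]=\int\operatorname{tr}M(0,\cdot)\,\mathrm d\mu_0\le\binom dk\exp\int_0^Tr.
$$

Lemma 2 implies $\mathbb EZ_{0,T}^{1/2}\le1$. By Cauchy–Schwarz,

$$
\mathbb E\Big[e^{-\frac12\int_0^Tq}\,\|\wedge^kJ_T\|_F\Big]\le\binom dk^{1/2}\exp\Big(\frac12\int_0^Tr\Big).
$$

In case (a) this is the assertion. In case (b) the right side does not depend on $\tau$. Letting $\tau\to0$ and applying Fatou's lemma gives the assertion for $h_0=h_*$. $\square$

## C Growth Rates and Stability: Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Fix $k$ and $\theta$, and first take a Gaussian initial state. By Theorem 2(a), Markov's inequality and the Borel–Cantelli lemma, almost surely

$$
\log\|\wedge^kJ_j\|\le\frac1{\theta\sigma^2}\int_0^j\|g(t,h_t)\|^2\,\mathrm dt-k\gamma_\theta j+O(\log j).
$$

By Fubini's theorem, the claimed inequality holds almost surely from Lebesgue-almost every initial state. The same is true for the equation started at time $1$.

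From an arbitrary initial state, the law of $h_1$ is absolutely continuous, by Girsanov's theorem and localization. Also, $\|\wedge^kJ_j\|\le\|\wedge^kJ_{1,j}\|\,\|\wedge^kJ_1\|$, and $\mathcal P$ does not depend on the first unit of time. The Markov property therefore gives the inequality from every initial state.

Taking all $k$ and all rational $\theta$, and using continuity in $\theta$, proves the first assertion. For (4), take $\Gamma=\gamma$ and $\theta=1$. $\square$

*Proof of Theorem 3.* Take $\theta=1/\chi$, so that $\gamma_\theta=\gamma/2$. Since $\|g\|^2\le d$, part (i) follows from Theorem 1.

Theorem 2(b) with $k=1$, applied conditionally on $h_s$, gives $\mathbb E\|J_{s,T}\|\le\Psi(T-s)$ for every input. Interpolate linearly between $(h_0,x)$ and $(h_0',x')$. The derivative of $h_T$ along this interpolation is

$$
J_{0,T}(h_0'-h_0)+\int_0^TJ_{s,T}\,\operatorname{diag}\big(a'(Wh_s+Ux_s+b)\big)\,U(x_s'-x_s)\,\mathrm ds,
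$$

with $h$, $x$ and $J$ inside the Jacobian factors evaluated along the interpolated solution. Taking expected norms and integrating over the interpolation proves (ii).

Part (ii) and the Borel–Cantelli lemma give (iii) along integer times. Within a unit interval, the distance grows by at most the factor $e^{\|A\|+L_a\|W\|}$. This gives (iii) along all times. $\square$

## D The Planar Inequality: Proof of the Bound in Theorem 4

Identify $\mathbb R^2$ with $\mathbb C$, and write $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. Since $g$ is divergence-free, $\partial g=i\omega$ with $\omega$ real. Put $\beta=\bar\partial g$.

The tangent vector $v_t=J_tv$ solves $\dot v_t=i\omega v_t+\beta\bar v_t$. For $\zeta_t=v_t/\bar v_t$, it follows that

$$
\frac{\mathrm d}{\mathrm dt}\log|v_t|=\operatorname{Re}(\beta\bar\zeta_t),\qquad\dot\zeta_t=2i\omega\zeta_t+\beta-\bar\beta\zeta_t^2.
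$$

The state $h_t$ remains uniform on the torus. The pair $(h_t,\zeta_t)$ is the image of a uniform variable under a random diffeomorphism. This map and its inverse have deterministic derivative bounds on $[0,T]$. The pair therefore has a smooth density with bounded derivatives.

Consequently the functions $m_\ell(t,h)=\mathbb E[\zeta_t^\ell\mid h_t=h]$ are smooth in $h$ and tend to zero uniformly as $\ell\to\infty$. We have $m_0=1$. For $\ell\ge1$, we have $m_\ell(0,\cdot)=0$ and

$$
\Big(\partial_t+g\cdot\nabla-\frac{\sigma^2}2\Delta\Big)m_\ell=\ell\big(2i\omega m_\ell+\beta m_{\ell-1}-\bar\beta m_{\ell+1}\big).
$$

Use the normalized measure on the torus, and set $r_\ell=\operatorname{Re}\int\beta\,m_\ell\,\bar m_{\ell+1}$. Multiplying by $\bar m_\ell/\ell$, integrating and taking real parts gives

$$
\frac1{2\ell}\frac{\mathrm d}{\mathrm dt}\|m_\ell\|_2^2+\frac{\sigma^2}{2\ell}\|\nabla m_\ell\|_2^2=r_{\ell-1}-r_\ell.
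$$

Sum over $\ell\ge1$ and integrate in time. The right side telescopes, so

$$
\frac{\sigma^2}2\int_0^T\|\nabla m_1\|_2^2\,\mathrm dt\le\int_0^Tr_0\,\mathrm dt=\mathbb E\log|v_T|=:R.
$$

On the other hand, integration by parts and Plancherel's identity give

$$
r_0=-\operatorname{Re}\int g\,\bar\partial\bar m_1\le\tfrac12\|g\|_2\|\nabla m_1\|_2.
$$

Hence $R\le\frac12\big(\int_0^T\|g\|_2^2\,\mathrm dt\big)^{1/2}(2R/\sigma^2)^{1/2}$. This rearranges to $R\le\frac1{2\sigma^2}\int_0^T\|g\|_2^2\,\mathrm dt$. $\square$

## E Random Shears: Optimality in Theorem 4 and Proof of Remark 1

Call $n=(\cos\alpha,\sin\alpha)$, with $\alpha\in\{0,\pi/4,\pi/2,3\pi/4\}$, the *four directions*. Write $n^\perp$ for the rotation of $n$ by $\pi/2$. If the unit vector $v$ makes angle $\phi$ with $n$, then for small $S$,

$$
\log\|(I+Sn^\perp n^T)v\|=\frac S2\sin2\phi+\frac{S^2}8(1+2\cos2\phi+\cos4\phi)+O(|S|^3).\tag{11}
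$$

Both $\cos2\phi$ and $\cos4\phi$ average to zero over the four directions.

*Proof of optimality in Theorem 4.* Fix a positive integer $K$ and a small $\epsilon>0$. Independently on each interval $[j,j+1)$, choose $\xi$ uniformly from $K\{(1,0),(1,1),(0,1),(-1,1)\}$ and $\varphi$ uniformly from $[0,2\pi]$. With $n=\xi/\|\xi\|$, set

$$
g(t,h)=\epsilon\,n^\perp\sin(\xi\cdot h+\varphi).\tag{12}
$$

During the interval, $\xi\cdot h_t$ has no drift. Since $(n^\perp n^T)^2=0$, the Jacobian over the interval is $I+Sn^\perp n^T$, where

$$
S=\epsilon\|\xi\|\int_0^1\cos\big(\xi\cdot h_j+\varphi+\sigma\xi\cdot(B_{j+s}-B_j)\big)\,\mathrm ds.
$$

We have $|S|\le2\epsilon K$. Given the past and $\xi$, the mean of $S$ is zero and its second moment is

$$
\frac{\epsilon^2\|\xi\|^2}2\int_0^1\!\!\int_0^1e^{-\sigma^2\|\xi\|^2|s-s'|/2}\,\mathrm ds\,\mathrm ds'=\frac{2\epsilon^2}{\sigma^2}\big(1+O(K^{-2})\big),
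$$

where $\sigma$ is fixed. By (11), each increment of $\log\|J_jv\|$ has conditional mean

$$
\frac{\epsilon^2}{4\sigma^2}\big(1+O(K^{-2})\big)+O(\epsilon^3K^3).
$$

Each integral $\int_j^{j+1}\|g\|^2\,\mathrm dt$ has conditional mean $\epsilon^2/2$. All these increments are bounded, so the martingale law of large numbers applies, and $\mathcal P=\epsilon^2/2$.

Taking $K$ large and then $\epsilon$ small gives the claimed lower bound. By Fubini's theorem, it holds for some deterministic sequence of choices $(\xi,\varphi)$. $\square$

We also need an estimate for strong shears.

**Lemma 3.** *Let $n$ be uniform on the four directions, and let $\varphi$ be an independent uniform angle. Let $S=R_n\cos\varphi$, where $1\le R\le R_n\le2R$. Then, for an absolute constant $C$ and every unit vector $v$,*

$$
\mathbb E\log\|(I+Sn^\perp n^T)v\|\ge\tfrac12\log R-C.
$$

*Proof.* Write $v'=(I+Sn^\perp n^T)v$. At least three of the four directions satisfy $|n\cdot v|\ge a_0:=\sin(\pi/8)$. For each of these, $\|v'\|\ge\max(a_0,\,a_0|S|-1)$, which is at least a constant multiple of $1+|S|$.

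For every direction, $\|v'\|\ge(1+|S|)^{-1}$. Finally, $\mathbb E[\log(1+|S|)\mid n]=\log R+O(1)$. The mean is therefore at least $(\frac34-\frac14)\log R-C$. $\square$

*Proof of Remark 1.* Apply the Euler–Maruyama scheme with step $\delta$ to (12), with $\epsilon=1$ and with $(\xi,\varphi)$ resampled at every step. The one-step Jacobian is $I+Sn^\perp n^T$ with $S=\delta\|\xi\|\cos(\xi\cdot h+\varphi)$.

By Lemma 3 and the martingale law of large numbers, the top exponent is at least $\delta^{-1}\big(\frac12\log(\delta K)-C\big)$ when $\delta K\ge1$. This diverges as $K\to\infty$. $\square$

## F Extremal Networks: Proof of Theorem 5

We first build one chaotic planar system whose drift is a shallow tanh network. We then embed copies of it in a wide RNN.

**Lemma 4.** *There are $\sigma_0,\gamma_0>0$, a bounded piecewise continuous random input $x_t\in\mathbb R^3$ independent of $B$, and a function*

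$$
F(x,y)=\sum_{l=1}^mc_l\tanh(w_l\cdot y+u_l\cdot x+b_l),\qquad y,\,c_l,\,w_l\in\mathbb R^2,
$$

*with the following property. For every $\gamma'\in[0,\gamma_0]$, the Jacobian of*

$$
\mathrm dy_t=\big(F(x_t,y_t)-\gamma'y_t\big)\,\mathrm dt+\sigma_0\,\mathrm dB_t,\qquad y_0=0,\tag{13}
$$

*satisfies $\liminf_{t\to\infty}t^{-1}\log\|J_t\|\ge1$ almost surely.*

*Proof.* **Step 1: an ideal system.** For $x=(s,\alpha,\varphi)\in\mathcal X=[0,1]\times[0,\pi]\times[0,2\pi]$ and $n=(\cos\alpha,\sin\alpha)$, let

$$
F_*(x,y)=-y+n^\perp\sin(Ke^sn\cdot y+\varphi).
$$

On $[j,j+1)$, use the input $x_t=(t-j,\alpha_j,\varphi_j)$. Here the $\alpha_j$ are uniform on the four directions, the $\varphi_j$ are uniform angles, and all are independent.

Along $\dot y=F_*$, the quantity $e^sn\cdot y$ is constant on each interval. The time-one map is therefore

$$
y\mapsto e^{-1}y+(1-e^{-1})\,n^\perp\sin(Kn\cdot y+\varphi).
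$$

Its Jacobian is $e^{-1}(I+Sn^\perp n^T)$, with $S=(e-1)K\cos(Kn\cdot y+\varphi)$. By Lemma 3, we can fix $K$ so that $\mathbb E\log\|J_1v\|\ge4$ for every starting point and every unit vector $v$. Note also that $y\cdot F_*\le-\|y\|^2+\|y\|$.

**Step 2: approximation and confinement.** Shallow tanh networks are dense in $C^1$ on compact sets [23, Theorem 3]. Choose one, $F_0$, within $\eta\le1/2$ of $F_*$ in $C^1(\mathcal X\times[-6,6]^2)$. Set

$$
F(x,y)=F_0(x,y)-M_0\big(\psi(y^1),\psi(y^2)\big),
$$

where

$$
M_0=\sqrt2\,\big(1+\sup\|F_0\|\big),\qquad\psi(r)=\tanh\big(N_0(r-5)\big)+\tanh\big(N_0(r+5)\big).
$$

Choose $N_0\ge1$ so large that the subtracted term has $C^1$ norm at most $\eta$ on $[-4,4]^2$.

We have $r\psi(r)\ge0$ for all $r$, and $|\psi(r)|\ge1$ for $|r|\ge6$. Considering separately points inside and outside $[-6,6]^2$ gives

$$
y\cdot F(x,y)\le-\|y\|/2\qquad\text{whenever }\|y\|\ge2.\tag{14}
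$$

The ball $\{\|y\|\le3\}$ is thus invariant under both $\dot y=F_*$ and $\dot y=F$. On this ball, the two fields are $2\eta$-close in $C^1$. By continuous dependence, we can fix $\eta$ so that the flow of $F$ satisfies $\mathbb E\log\|J_1v\|\ge3$, uniformly over starting points in the ball and unit vectors $v$.

**Step 3: adding leak and noise.** Let $L$ be a Lipschitz constant in $y$ for the drift of (13), valid for all $\gamma'\le1$. Fix a unit vector $v$. The increments

$$
\Xi_j=\log\|J_{j+1}v\|-\log\|J_jv\|
$$

satisfy $|\Xi_j|\le L$. The function $F$ has bounded second derivatives. By Gronwall's inequality and dominated convergence, for all small enough $\gamma_0$ and $\sigma_0$, the conditional mean of $\Xi_j$ given the past is at least $2$ whenever $\|y_j\|\le3$.

Let $V(y)=(\|y\|-2)_+$. Compare (13) on $[j,j+1]$ with its noiseless version started at $y_j$. By (14) and Gronwall's inequality,

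$$
V(y_{j+1})\le V(y_j)-\tfrac12\mathbf 1_{\{\|y_j\|>3\}}+\vartheta_j,\qquad\vartheta_j=e^L\sigma_0\sup_{0\le s\le1}\|B_{j+s}-B_j\|.
$$

Summing over $j$ shows that the upper asymptotic frequency of $\{\|y_j\|>3\}$ is at most $2\,\mathbb E\vartheta_0$. Decrease $\sigma_0$ so that $2(2+L)\,\mathbb E\vartheta_0\le1$. The martingale law of large numbers gives

$$
\liminf_{j\to\infty}j^{-1}\log\|J_jv\|\ge2-2(2+L)\,\mathbb E\vartheta_0\ge1.
$$

The Lipschitz bound extends this to all times. $\square$

*Proof of Theorem 5.* Let $p=\lfloor d/(k(m+2))\rfloor$, which is at least $1$ if $c$ is small. Put

$$
\rho=\frac{p\,\sigma_0^2}{\sigma^2\sum_l\|c_l\|^2}.
$$

Then $\rho\ge c'd/(k\sigma^2)$ for an absolute constant $c'>0$. If $c$ is small, the hypothesis $k\gamma\sigma^2\le cd$ gives $\gamma/\rho\le\gamma_0$.

Build a block of $pm+2$ neurons. It contains $p$ copies of each of the $m$ units of $F$, and two idle neurons whose preactivation is zero. Define a $2\times(pm+2)$ matrix $C$ by giving each copy of unit $l$ the column $\rho c_l/p$. These columns contribute

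$$
\frac{\rho^2}p\sum_lc_lc_l^T\preceq\frac{\rho\sigma_0^2}{\sigma^2}I
$$

to $CC^T$. We can therefore choose the two idle columns so that $CC^T=\rho\sigma_0^2\sigma^{-2}I$.

Give each copy of unit $l$ the preactivation $w_l\cdot Ch+u_l\cdot x_{\rho t}+b_l$, where $h$ is the state of the block. Then $y=Ch$ solves

$$
\mathrm dy_t=\big(\rho F(x_{\rho t},y_t)-\gamma y_t\big)\,\mathrm dt+\sqrt\rho\,\sigma_0\,\mathrm dB_t'
$$

for a standard planar Brownian motion $B'$. This is (13) with $\gamma'=\gamma/\rho$, run at speed $\rho$.

The Jacobians of the two systems satisfy $CJ_t^h=J_t^yC$. Since $CC^T$ is a multiple of the identity, $\|J_t^h\|\ge\|J_t^y\|$. By Lemma 4, the norm of the block's Jacobian grows at exponential rate at least $\rho$.

Finally, use $k$ disjoint blocks with the same input, and leave the remaining neurons idle. This fits, because $k(pm+2)\le d$. The full Jacobian is block diagonal, so its $k$th singular value is at least the smallest of the $k$ block norms. Hence

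$$
\liminf_{j\to\infty}j^{-1}\log s_k(J_j)\ge\rho\ge\frac{c'd}{k\sigma^2}\qquad\text{almost surely.}
$$

By Fubini's theorem, this holds for some deterministic realization of the input. Taking $c\le c'$ completes the proof. $\square$
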